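# Sample Complexity of Softmax Transformers: Hard-Attention Rates and an Algebraic Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers are applied to ever longer contexts, which raises the question of how their sample complexity depends on the context length $T$. With hard attention, $W$ parameters and $L$ layers, the answer is of order $WL\log(TW)$. With softmax attention, the known bounds are either polynomial in $T$ or grow at least logarithmically with the size of the weights. We prove that softmax Transformers with weights bounded by $B$ have fat-shattering dimension $O(WL\log(TW\log(B/\gamma)))$ at scale $\gamma$. Together with a lower bound, this shows that softmax has the hard-attention rate, even for exponentially large weights and exponentially small margins. We then remove the bound on the attention weights. We obtain the minimax rate of one head, and a logarithmic bound at every depth for numerically stable predictions. Finally, we consider the worst-case VC dimension with no margin, which we do not determine. We prove that an $O(\log T)$ bound on it, already for two layers, would imply $\mathsf{VP}\ne\mathsf{VNP}$.

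## 1 Introduction

A Transformer applies the same parameters at every position, so its size does not grow with the context. The computation it performs does grow, since each head evaluates about $T^2$ exponentials on a sequence of length $T$. A basic question of learning theory is whether the number of examples needed to learn the model follows its size or its amount of computation.

Yang, Srebro and Li (2026) answered this question for hard attention, in which a head selects the tokens of largest score. They bounded the VC dimension by $O(WL\log(TW))$ and gave a lower bound of $\Omega(WL\log(TW/L))$. They point out that their argument does not extend to softmax attention, where the best known VC bound is polynomial in $T$.

Other bounds for softmax avoid this dependence by restricting the weights. If the weights are at most $B$ and outputs are resolved at scale $\gamma$, a covering of the parameter space gives a bound proportional to $\log(B/\gamma)$. This is adequate when $B/\gamma$ is polynomial. It deteriorates as attention becomes sharp, a limit that gradient descent is known to approach (Tarzanagh et al., 2023). For weights with $T$ digits, both available bounds are polynomial in $T$. It has thus remained open whether softmax is statistically more expensive than the hard attention to which it converges.

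**Contributions and organization.** Section 3 defines the model. Our results concern the number of examples and make no claim about running time.

- We determine the sample complexity of softmax Transformers in regression, jointly in $W$, $L$ and $T$, for weight bounds ranging from polynomial to exponential in $TW$ (Section 4). The upper bound depends on $B$ and $\gamma$ only through $\log\log(B/\gamma)$.
- We deduce the same rate for classification without margin, for all but an exponentially small fraction of the parameters (Section 4.3).
- For unbounded attention weights, we find the minimax rate of a single head. We also prove a bound logarithmic in $T$ at every depth for predictions that survive an exponentially small error in the attention probabilities (Sections 5.1 and 5.2).
- We leave the worst-case VC dimension of exact softmax undetermined, and we identify the obstacle. Extending the hard-attention bound to it would prove that the permanent needs arithmetic circuits of size $\exp(N^{\Omega(1)})$ (Section 5.3).

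## 2 Further related work

**Generalization bounds for attention.** Edelman et al. (2022) give bounds logarithmic in $T$, and Trauger and Tewari (2024) give bounds independent of $T$. Both are polynomial in the norms of the weights. Parameter coverings, as in Bai et al. (2023), are logarithmic in the norms. The norm-free bound polynomial in $T$ follows from Karpinski and Macintyre (1997); see Anthony and Bartlett (1999, Theorem 8.14). A logarithmic cost for selecting one of $T$ items already appears in multiple-instance learning (Sabato and Tishby, 2012). Our notion of stability resembles the all-layer margin of Wei and Ma (2020), but perturbs only the attention probabilities.

**Methodology for capacity bounds.** We count sign patterns of polynomials as in Goldberg and Jerrum (1995). The layerwise partition of parameter space and the bit-extraction method come from Bartlett, Maiorov and Meir (1998) and Bartlett et al. (2019). Replacing the gates of a circuit by rational functions goes back to Paturi and Saks (1994) and Beigel, Reingold and Spielman (1995). Telgarsky (2017) used it to study the expressivity of ReLU networks. We use it to replace a whole Transformer by one rational function of its parameters.

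**Real roots and arithmetic circuits.** Koiran (2011) showed that bounds on the number of real roots of sums of products of sparse polynomials imply lower bounds for the permanent. Tavenas (2014) obtained such implications from polynomials with strongly log-concave coefficients. Both rely on depth reduction (Agrawal and Vinay, 2008). Section 5.3 follows their strategy. Its new ingredient is the simulation of the resulting formulas by attention layers of fixed size.

## 3 Task and model

### 3.1 Softmax Transformers

An input is a sequence $X=(x_1,\dots,x_t)$ of real vectors with $t\le T$, where $T\ge2$. Positional encodings may be part of these vectors. The initial hidden states are $h_i=U_0x_i\in\mathbb R^d$. Each of the $L$ layers has its own weights and computes

$$
u^\nu_{ij}=\langle Q_\nu h_i,K_\nu h_j\rangle,\qquad a^\nu_{ij}=\frac{e^{u^\nu_{ij}}}{\sum_k e^{u^\nu_{ik}}},
$$

$$
g_i=h_i+\sum_\nu\sum_j a^\nu_{ij}\,O_\nu V_\nu h_j,\qquad h_i^+=g_i+U_2\,\mathrm{ReLU}(U_1g_i+\beta_1)+\beta_2 .
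$$

Here $\nu$ indexes the heads. The indices $j,k$ run over all positions, or over positions at most $i$ if the mask is causal. Our results hold in both cases. We call $a_i^\nu$ an *attention row*. The output is $f_\theta(X)=\langle w,h_t\rangle+\beta_0$, read after the last layer.

The number of heads and the feed-forward width may vary between layers. The vector $\theta\in\mathbb R^W$ lists the entries of all matrices and vectors of weights. In particular $L$, the number of heads and all dimensions are at most $W$. For $B\ge2$, we write $\mathcal F_B$ for the class $\{f_\theta:\theta\in[-B,B]^W\}$ on inputs with entries in $[-B,B]$.

### 3.2 Measures of capacity

Inputs $X_1,\dots,X_n$ are *$\gamma$-shattered at levels* $s_1,\dots,s_n$ if, for every $y\in\{\pm1\}^n$, some function of the class satisfies $y_i(f(X_i)-s_i)\ge\gamma$ for all $i$. In regression, labels lie in $[-1,1]$, predictions are clipped to this interval, and the loss is the absolute error. The excess risk is measured against the infimum over the class. Table 1 collects the terminology. The letters $c,C$ denote positive absolute constants.

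| Term | Meaning |
|---|---|
| $\mathrm{fat}_\gamma$ | largest size of a $\gamma$-shattered set |
| pseudo-dimension | $\sup_{\gamma>0}\mathrm{fat}_\gamma$ |
| VC dimension | largest size of a set on which $\mathrm{sign}(f)$ takes all labelings |
| $n(\varepsilon)$ | least sample size at which some learner has expected excess risk at most $\varepsilon$ for every data law |

*Table 1: Terminology for capacity and sample complexity.*

## 4 Comparison of softmax with hard attention at bounded weights

This section shows that softmax has the hard-attention rate over an exponential range of weights and scales. The proofs are in Appendix A. For $0<\gamma\le1/2$, set

$$
D(\gamma)=WL\,\log\big(TW\log(B/\gamma)\big).
$$

### 4.1 Upper bound

**Proposition 4.1.** *For every architecture, $B\ge2$ and $0<\gamma\le1/2$, there are functions $\tilde f_\theta$, $\theta\in[-B,B]^W$, that form a class of pseudo-dimension at most $CD(\gamma)$ and satisfy $|f_\theta-\tilde f_\theta|\le\gamma/2$ on all inputs with entries in $[-B,B]$. In particular,*

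$$
\mathrm{fat}_\gamma(\mathcal F_B)\le C\,WL\,\log\big(TW\log(B/\gamma)\big).
$$

Two features of rational approximation explain the result. First, its degree is only polylogarithmic in the range of the logits and in the accuracy. Capacity is logarithmic in the degree, which gives the double logarithm. Second, one rational function covers the whole range. The parameter space therefore need not be partitioned at each layer, which would cost another factor $L$.

**Remark 4.1.** The bound also holds if each sublayer is preceded by the normalization $h\mapsto h/(\epsilon_0+\|h\|_2^2/d)^{1/2}$ with $\epsilon_0\in[1/B,1]$. In that case the feed-forward units may also be gated ReLU or SwiGLU units.

### 4.2 Lower bound

**Proposition 4.2.** *There is an absolute constant $C_0$ with the following property. For $L\ge2$, $W\ge C_0L$ and $B\ge(TW)^{C_0}$, some architecture of depth $L$ with at most $W$ parameters is such that $\mathcal F_B$ $1$-shatters at least $cWL\log(TW/L)$ inputs at level zero.*

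This is the order obtained by Yang, Srebro and Li for hard attention. We give a direct construction because we need to control the size of the weights.

### 4.3 Consequences for learning

**Corollary 4.1.** *For $0<\varepsilon\le c$, regression with $\mathcal F_B$ satisfies $n(\varepsilon)\le CD(\varepsilon)/\varepsilon^2$, and empirical risk minimization attains this bound.*

*Suppose in addition that the conditions of Proposition 4.2 hold, that $L\le(TW)^{0.99}$, and that $B/\varepsilon\le\exp((TW)^\kappa)$ for a fixed $\kappa$. Then the largest value of $n(\varepsilon)$ over architectures of depth $L$ with at most $W$ parameters is*

$$
\Theta_\kappa\!\left(\frac{WL\log(TW)}{\varepsilon^2}\right).
$$

Since very small margins cost so little, classification needs no margin assumption outside a small set of parameters.

**Corollary 4.2.** *Let $\varepsilon,\rho\in(0,1/2)$. There is a learner using $CD(\varepsilon\rho)/\varepsilon^2$ examples with the following guarantee. For every law of inputs with entries in $[-B,B]$, there is a set $\Omega\subset[-B,B]^W$ of relative volume at least $1-\rho$ such that, for every conditional law of the label $y\in\{\pm1\}$, the expected error of the learner is at most*

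$$
\inf_{\theta\in\Omega}\mathbb P\big(\mathrm{sign}f_\theta(X)\ne y\big)+\varepsilon .
$$

Taking $\rho=\exp(-(TW)^\kappa)$ changes the sample size only by a factor depending on $\kappa$.

## 5 Capacity of the attention at unbounded weights

We now let the logits be arbitrarily large. The proofs are in Appendix B.

### 5.1 A single head

For tokens in the Euclidean unit ball of $\mathbb R^d$, consider

$$
f_{A,v}(X)=\frac{\sum_j e^{x_t^\top Ax_j}\,\langle v,x_j\rangle}{\sum_j e^{x_t^\top Ax_j}},\qquad A\in\mathbb R^{d\times d},\quad\|v\|_2\le1 .
$$

**Proposition 5.1.** *For $d\ge4$, $T\ge2$ and $n\ge1$, the minimax expected excess risk of this class from $n$ examples is*

$$
\Theta\Big(\min\Big\{1,\ d\sqrt{(\log T)/n}\Big\}\Big).
$$

The proof reads the attention row as the law of one randomly selected position. After conditioning on the randomness of the selection, the head becomes a hard-attention head. The lower bound shows that length-independent guarantees require a constraint on $A$.

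### 5.2 Stable predictions at every depth

A *$\delta$-run* is an evaluation of the network in which each attention row is replaced by any vector within $\ell_1$ distance $\delta$ of the softmax of its logits in that run. We call $y\in\{\pm1\}$ the *$\delta$-stable label* of $X$ under $\theta$ if the output has strict sign $y$ in every $\delta$-run. No weight or input is assumed bounded.

**Proposition 5.2.** *For every architecture and $0<\delta\le1/4$, there is a class of classifiers indexed by $\theta\in\mathbb R^W$, each agreeing with all $\delta$-stable labels under $\theta$, whose VC dimension is at most*

$$
D_\delta=C\,WL\,\min\big\{\log(TW/\delta),\ L\log(TW\log(1/\delta))\big\}.
$$

*Empirical risk minimization over this class has expected error at most*

$$
\inf_\theta\mathbb P(y\text{ is not the $\delta$-stable label of }X\text{ under }\theta)+C\sqrt{D_\delta/n}.
$$

At fixed depth, the bound is $O(W\log(TW))$ whenever predictions are determined by polynomially many digits of the attention probabilities. This order cannot be improved, because the labels in Proposition 4.2 are $\delta$-stable for $\delta\le(4T)^{-L}/24$.

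### 5.3 Exact predictions and the permanent

It remains to consider signs that depend on arbitrarily remote digits. Let $\mathrm{VC}_L(T)$ be the VC dimension, over all real weights and inputs, of the following architecture. It has $L$ layers, dimension $4L+2$, one head of dimension two per layer, and no feed-forward units. Its number of parameters depends only on $L$, so the hard-attention bound would predict $\mathrm{VC}_L(T)=O(\log T)$.

**Proposition 5.3.** *Suppose that, for some $L\ge2$ and $\epsilon\in(0,1)$,*

$$
\mathrm{VC}_L(T)\le(\log T)^{L-\epsilon}\quad\text{for all large }T .
$$

*Then there is $c'>0$ such that, for all large $N$, every arithmetic circuit over $\mathbb R$ computing the $N\times N$ permanent has size at least $\exp(N^{c'})$. In particular, $\mathsf{VP}\ne\mathsf{VNP}$ over $\mathbb R$.*

A finite set that is shattered with strict signs is $\gamma$-shattered by $\mathcal F_B$ for some $B$ and $\gamma$. Deleting the factor $\log(B/\gamma)$ from Proposition 4.1 would therefore also prove this circuit lower bound. The proposition does not say that $\mathrm{VC}_L(T)$ is superlogarithmic. It says that proving it logarithmic, even for two layers in dimension ten, would resolve Valiant's conjecture.

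## A Bounded weights

### A.1 Classical tools

**(F1) Sign patterns** (Warren, 1968; Goldberg and Jerrum, 1995). Any $k\ge W$ real polynomials of degree at most $\Delta\ge1$ in $W$ variables take at most $(8e\Delta k/W)^W$ sign patterns in $\{-1,0,1\}^k$. We combine this with an elementary implication: if $2^n\le(Kn/m)^m$ and $K\ge2$, then $n\le Cm\log K$.

**(F2) Rational approximation** (Newman, 1964). For each integer $p\ge5$, there is an even rational function of degree at most $p+1$ that has no pole in $[-1,1]$ and is within $3e^{-\sqrt p}$ of $|v|$ there. By rescaling, degree $C\log^2(R/\eta)$ gives accuracy $\eta\le1/4$ on $[-R,R]$ for $R\ge1$. The same holds for $\mathrm{ReLU}(v)=(v+|v|)/2$.

**(F3) Risk bounds.** A $[-1,1]$-valued class of pseudo-dimension at most $D\ge1$ has Rademacher complexity at most $C\sqrt{D/n}$, by chaining and Haussler (1995). Empirical risk minimization, up to arbitrarily small slack, has expected excess risk at most a constant times the Rademacher complexity. The same holds for classifiers, with the VC dimension and the zero-one loss.

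Conversely, let $a\in\{1/2,1\}$, and suppose the restriction of a class to $D$ points has all of $\{\pm a\}^D$ in its closure. Then its minimax excess absolute risk is at least $c\min\{1,\sqrt{D/n}\}$. This is the agnostic classification lower bound (Devroye, Györfi and Lugosi, 1996, Chapter 14), since a prediction in $[-a,a]$ can be viewed as a randomized label.

### A.2 Three lemmas

Fix $0<\eta\le1/4$. Put $M=\log(3T^2/\eta)$ and

$$
\chi(v)=\max\{-M,\min\{M,v\}\}=\tfrac12\big(|v+M|-|v-M|\big).
$$

**Lemma A.1 (surrogate softmax).** *Let $u\in\mathbb R^t$ with $t\le T$. Suppose that $|\varphi(v)-e^{\chi(v)}|\le e^{-M}$ at all differences $v=u_k-u_j$. Then*

$$
a_j^\varphi=\frac1{\sum_k\varphi(u_k-u_j)}\tag{1}
$$

*has denominator at least $1/2$, and $\|a^\varphi-\mathrm{softmax}(u)\|_1\le\eta$.*

*Proof.* Fix $j$. Let $Z=\sum_ke^{u_k-u_j}$, let $Z'=\sum_ke^{\chi(u_k-u_j)}$, and let $Z''$ be the denominator in (1). The term $k=j$ gives $Z,Z'\ge1$.

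If some difference exceeds $M$, both $1/Z$ and $1/Z'$ are at most $e^{-M}$. Otherwise $|Z-Z'|\le Te^{-M}$. In both cases $|1/Z-1/Z'|\le Te^{-M}$.

Next, $|Z''-Z'|\le Te^{-M}\le1/2$, so $Z''\ge1/2$ and $|1/Z''-1/Z'|\le2Te^{-M}$. Summing over $j$ gives the error $3T^2e^{-M}=\eta$. ∎

Let $\tau$ be a Taylor polynomial of $\exp$, of degree at most $CM$, with error at most $e^{-M}/2$ on $[-M-1,M+1]$. We use three choices of $\varphi$.

- **(a) Step function.** Take $\varphi(v)=e^{-M}\lfloor e^{M+\chi(v)}\rfloor$. It is valid on $\mathbb R$ and has at most $e^{2M}$ breakpoints.
- **(b) Piecewise polynomial.** Take $\varphi=\tau\circ\chi$. It is valid on $\mathbb R$ and has two breakpoints.
- **(c) Rational function.** Given $R\ge2$, use (F2) to choose a rational $\tilde\chi$ within $e^{-2M-2}$ of $\chi$ on $[-2R,2R]$, and take $\varphi=\tau\circ\tilde\chi$. Its error on that interval is at most $e^{-M}/2+e^{M+1}e^{-2M-2}\le e^{-M}$. Its degree is at most $C\log^3(RT/\eta)$.

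**Lemma A.2 (error propagation).** *Let weights and input entries be bounded by $B$. Consider a run in which each attention row is perturbed by at most $\eta$ in $\ell_1$, and each ReLU output by at most $\eta$. For an absolute constant $C_1$, set $R=(BW)^{C_1L}$. Then:*

1. *Every logit, pre-activation and hidden coordinate is at most $R$ in absolute value. This uses only the accuracy of the operations preceding it.*
2. *The output is within $\eta R^{C_1L}$ of $f_\theta(X)$.*

*Proof.* Put $\Gamma=BW$ and use the sup norm. Each affine map in the network is $\Gamma$-Lipschitz and sends the ball of radius $\varrho\ge1$ into that of radius $\Gamma\varrho$. Perturbed rows have $\ell_1$ norm at most $2$, and there are at most $W$ heads. A layer thus multiplies the bound on hidden states by at most $\Gamma^C$. States bounded by $\varrho$ give logits bounded by $W\Gamma^2\varrho^2$. This proves the first claim.

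Suppose that exact and perturbed states differ by at most $\zeta$ on entering a layer. Their logits differ by at most $2W\Gamma^2R\zeta$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, because its derivative in direction $v$ has entries $a_j(v_j-\sum_ka_kv_k)$. The rows therefore differ by at most $\eta+4W\Gamma^2R\zeta$. It follows that the states leaving the layer differ by at most $R^C(\zeta+\eta)$. Iterating proves the second claim. ∎

**Lemma A.3 (degree).** *Fix an input and replace each attention row by (1). Suppose that, for $\theta$ in a set $\Omega$, each occurrence of $\varphi$ and of the activation is given by a fixed rational function of degree at most $q\ge4$, and no denominator vanishes. Then each computed value equals $P(\theta)/P_0(\theta)$ on $\Omega$, where $P,P_0$ are polynomials of degree at most $(TWq)^{CL}$ and $P_0$ has no zero in $\Omega$. The same holds for any initial part of the computation.*

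*Proof.* Keep a list of the values computed so far, including $\theta$, written over one common denominator. A layer consists of a bounded number of stages: logits, values of $\varphi$, rows, states $g_i$, pre-activations, activations and new states. Each stage appends at most $WT^3$ values. Each of these is a ratio of polynomials of degree at most $q$ in the listed values.

Over the product of these denominators, the enlarged list has degree at most $\Delta'=(WT^3+1)q$ in the old values. Substitute the old values $P_i/P_0$, and multiply the numerators and the denominator by $P_0^{\Delta'}$. The degree in $\theta$ grows by a factor at most $\Delta'$, and the new denominator has no zero in $\Omega$. There are $O(L)$ stages. ∎

### A.3 Proof of Proposition 4.1: upper bound

Take $R$ from Lemma A.2 and $\eta=\gamma/(2R^{C_1L})$. Define $\tilde f_\theta$ by using (1) with choice (c), and by replacing each ReLU with its rational approximation of accuracy $\eta$ on $[-R,R]$.

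By induction along the computation, the first part of Lemma A.2 keeps every argument in the range where these approximations are valid. Hence no denominator vanishes, and $|f_\theta-\tilde f_\theta|\le\gamma/2$.

Since $L\le W$, we have

$$
\log(R/\eta)\le CL^2\log(BW)+\log(2/\gamma)\le\big(W\log(B/\gamma)\big)^C .
$$

By Lemma A.3, for each input, $\tilde f_\theta(X)=P(\theta)/P_0(\theta)$ on the whole cube $[-B,B]^W$, with degrees at most

$$
\Delta=\big(TW\log(B/\gamma)\big)^{CL}.
$$

The sign of $\tilde f_\theta(X)-s$ is that of $(P-sP_0)P_0$. If $n\ge W$ inputs are shattered at some levels, (F1) gives $2^n\le(16e\Delta n/W)^W$. Thus $n\le CW\log\Delta\le CD(\gamma)$. Finally, a set $\gamma$-shattered by the $f_\theta$ is $\gamma/2$-shattered by the $\tilde f_\theta$. ∎

*Proof of Remark 4.1.* The normalization has entries bounded by $\sqrt d$ and is $(BW)^C$-Lipschitz. Each sublayer therefore receives bounded inputs and adds at most $(BW)^C$ to the hidden states, even with gating. Lemma A.2 continues to hold when the new operations are perturbed by $\eta$.

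The activation $v\cdot\mathrm{softmax}(v,0)_1$ of SwiGLU is handled by Lemma A.1 with tolerance $\eta/R$. The even function in (F2) is a rational function of $v^2$, so it also approximates the square root on $[0,1]$. After rescaling, this gives the normalization within $\eta$ at degree $\log^C(R/\eta)$. These operations and the gating products add a bounded number of stages per layer to Lemma A.3. ∎

### A.4 Proof of Proposition 4.2: lower bound

Let $N=\lfloor W/C_2\rfloor$ for a large constant $C_2$, and take $C_0$ large compared with $C_2$. Let $m=2^r$, with $r\ge1$ chosen below. Take arbitrary digits $k_{\alpha,\ell}\in\{0,\dots,m-1\}$ for $1\le\alpha\le N$ and $2\le\ell\le L$. Encode them by

$$
z_{\alpha,L+1}=0,\qquad z_{\alpha,\ell}=\frac{k_{\alpha,\ell}+z_{\alpha,\ell+1}}{4m}\in[0,1/4].
$$

We build inputs indexed by $(\alpha,\ell^*,j)$, with $0\le j<r$, on which the network returns bit $j$ of $k_{\alpha,\ell^*}$. The inputs do not depend on the digits, so these $N(L-1)r$ inputs are shattered.

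The dimension is at most nine and $U_0$ is the identity. Every token contains $1,\alpha,\ell^*$ and some registers that are initially zero. A feed-forward sublayer can add to a register any continuous piecewise linear function of an affine form, using $O(1)$ parameters per piece. The first layer has zero attention and writes $z_{\alpha,2}$ in a register $z$, by interpolation in $\alpha$. This costs $O(N)$ parameters. We give two ways of decoding.

**Decoding by attention.** Take $r=\lfloor\log_2T\rfloor$. The input has $m$ tokens. Token $k\in\{0,\dots,m-1\}$ also contains $k$, $k^2$ and bit $j$ of $k$. The registers are $z,b,o$. Keys and values read only coordinates that never change, so it suffices to follow the registers of the last token.

In layer $\ell\ge2$, its logit for token $k$ is $\Lambda(8mzk-k^2)$. This equals $-\Lambda(k-4mz)^2$ up to a term independent of $k$. The head subtracts the attended average of $k/(4m)$ from $z$ and writes the attended average of the bit in $b$. The feed-forward sublayer multiplies $z$ by $4m$, resets $b$ to zero, and adds

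$$
\max\{0,\ 1-|b-1+2(\ell^*-\ell)|\}
$$

to $o$. For $b\in\{0,1\}$, this quantity equals $b$ if $\ell=\ell^*$ and zero otherwise.

Let $\zeta_\ell=|z-z_{\alpha,\ell}|$ on entering layer $\ell$, so that $\zeta_2=0$. If $4m\zeta_\ell\le1/12$, then $4mz$ is within $1/3$ of $k_{\alpha,\ell}$ and at least $2/3$ away from every other digit. The other tokens then receive total weight at most $\omega=me^{-\Lambda/3}$, and

$$
\zeta_{\ell+1}\le4m\zeta_\ell+m\omega .
$$

Choose $\Lambda=CL\log(4m)$ so that $\omega(4m)^L\le1/24$. By induction, $4m\zeta_\ell\le\omega(4m)^L$ at every layer. Each value of $b$ is within $\omega$ of the correct bit, so the final $o$ is within $L\omega\le1/12$ of the requested bit. The output $4o-2$ has margin at least $1$.

In a $\delta$-run, the same argument applies with $\omega+\delta$ in place of $\omega$, provided $\delta\le(4T)^{-L}/24$. This proves the stability claimed after Proposition 5.2.

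**Decoding by feed-forward units.** Take the largest $r$ with $r2^r\le W/(C_2L)$. Use one token, which also contains $j$, and set all attention outputs to zero. The intervals $I_k=[k,k+1/4]/(4m)$ are disjoint and lie in $[0,1/4]$. Choose continuous piecewise linear functions $G,G'$, with $O(rm)$ pieces and slopes $O(m)$, such that:

- $G(z)=4mz-k$ on $I_k$;
- $G'$ equals bit $j$ of $k$ on $j+I_k$, and vanishes outside $[-1/2,r-1/2]$.

Layer $\ell$ replaces $z$ by $G(z)$ and simultaneously adds $G'(z+j+r(\ell^*-\ell))$ to $o$. This increment is the requested bit when $\ell=\ell^*$ and zero otherwise. The output is again $4o-2$.

Both constructions use at most $W$ parameters, with weights and inputs bounded by $(TW)^{C_0}$. They give $r\ge c\log T$ and $r\ge c\log(W/L)$ respectively. The better of the two proves the claim. ∎

### A.5 Proofs of Corollaries 4.1 and 4.2

Clipping does not increase the pseudo-dimension. By Proposition 4.1 and (F3), the clipped class $\mathcal F_B$ has Rademacher complexity at most $C\sqrt{D(\gamma)/n}+\gamma/2$. Taking $\gamma=c\varepsilon$ gives the upper bound of Corollary 4.1. Proposition 4.2 and (F3) give the lower bound $cWL\log(TW/L)/\varepsilon^2$. Under the stated conditions, both logarithms are of order $\log(TW)$.

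For Corollary 4.2, take $\gamma=\varepsilon\rho$ and minimize the empirical error over the classifiers $\mathrm{sign}\tilde f_\theta$. With the stated sample size, the expected excess error relative to this class is at most $\varepsilon/2$.

The signs of $f_\theta$ and $\tilde f_\theta$ agree unless $|f_\theta|\le\gamma/2$. For $\theta$ uniform in the cube and any fixed $X$, this event has probability at most $\gamma/(2B)$, as one sees by integrating over the output bias. By Fubini's theorem and Markov's inequality, the set

$$
\Omega=\{\theta:\ \mathbb P_X(|f_\theta(X)|\le\gamma/2)\le\varepsilon/2\}
$$

has relative volume at least $1-\rho$. For $\theta\in\Omega$, the errors of the two classifiers differ by at most $\varepsilon/2$. ∎

## B Unbounded weights

### B.1 Proof of Proposition 5.1: a single head

Let $G_1,\dots,G_T$ be independent standard Gumbel variables. Let $J$ be the least index maximizing $x_t^\top Ax_j+G_j$, and put $g_{A,v}(X,G)=\langle v,x_J\rangle$. The law of $J$ is the softmax of the logits (Yellott, 1977), so

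$$
f_{A,v}(X)=\mathbb E_G\,g_{A,v}(X,G).
$$

Fix $n$ pairs $(X,G)$ and $n$ levels. The position of $g_{A,v}$ relative to each level is determined by the comparisons between perturbed logits, and by the comparisons of each $\langle v,x_j\rangle$ with that level. These are the signs of at most $2nT^2$ affine functions of $d^2+d$ variables. By (F1), the class $\{g_{A,v}\}$ has pseudo-dimension at most $Cd^2\log T$.

A supremum of expectations is at most the expectation of the supremum. The Rademacher complexity of $\{f_{A,v}\}$ is therefore at most the average over $G$ of that of $\{g_{A,v}\}$. Now (F3) gives the upper bound.

For the lower bound, let $p=\lfloor(d-2)/2\rfloor$, $r=\lfloor\log_2T\rfloor$ and $m=2^r$. For $\alpha,\alpha'\le p$ and $0\le j<r$, consider the input whose tokens, padded with zeros, are

$$
\tfrac12\Big(e_\alpha,\ \tfrac km\,e_{\alpha'},\ \tfrac{k^2}{m^2},\ 2\,\mathrm{bit}_j(k)-1\Big),\qquad k=0,\dots,m-1 .
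$$

They lie in the unit ball. Write the four blocks of a token as $x^{(1)},\dots,x^{(4)}$. Given arbitrary digits $k_{\alpha\alpha'}\in\{0,\dots,m-1\}$, define $A$ by

$$
x^\top Ax'=\Lambda\sum_\alpha x^{(1)}_\alpha\Big(\sum_{\alpha'}\tfrac{2k_{\alpha\alpha'}}m\,x'^{(2)}_{\alpha'}-x'^{(3)}\Big),
$$

and let $v$ read the fourth block. The logit of token $k$ is $-\Lambda(k-k_{\alpha\alpha'})^2/(4m^2)$ plus a constant. As $\Lambda\to\infty$, the output tends to $\pm1/2$ according to bit $j$ of $k_{\alpha\alpha'}$. Apply (F3) with $D=p^2r\ge cd^2\log T$. ∎

### B.2 Proof of Proposition 5.2: stable predictions

Keep the ReLUs exact and use (1) with $\eta=\delta$, under choice (a) or choice (b). By Lemma A.1, the resulting computation is a $\delta$-run for all weights and inputs. Its sign therefore agrees with every $\delta$-stable label.

Fix $n\ge W$ inputs. We go through the $2L$ stages that apply $\varphi$ or ReLU, refining a partition of $\mathbb R^W$ at each stage. On each cell, every occurrence already processed stays on a fixed piece.

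On a current cell, the arguments of the next stage have the form $P/P_0$, with degrees at most some $\Delta$. Their pieces are determined by the signs of $(P-sP_0)P_0$, where $s$ ranges over the breakpoints. If $\varphi$ has $J$ breakpoints, there are at most $nK$ such polynomials, with $K=WT^3J$. By (F1), each cell splits into at most $(16e\Delta Kn/W)^W$ cells. One further split fixes the signs of the outputs. If the inputs are shattered, then

$$
2^n\le(16e\Delta Kn/W)^{(2L+1)W},\qquad\text{hence}\qquad n\le CWL\log(\Delta KL).
$$

Under choice (a), $J\le(3T^2/\delta)^2$ and the attention rows are constant on cells. All values are then polynomials in $\theta$, and each layer adds at most four to the degree of the hidden states. Thus $\Delta\le CL$, which gives the first term of the minimum.

Under choice (b), $J=2$. Lemma A.3 with $q=C\log(T/\delta)$ gives $\Delta\le(TW\log(1/\delta))^{CL}$, which gives the second term. We use the better choice, and the risk bound follows from (F3). ∎

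### B.3 Proof of Proposition 5.3: the permanent

We use two results of algebraic complexity. Circuits and formulas may contain arbitrary real constants.

**(F4)** (Valiant, 1979; Bürgisser, Clausen and Shokrollahi, 1997, Chapter 21.) If $F(y,s_1,\dots,s_n)$ has a formula of size $S\ge n$, then $\sum_{s\in\{0,1\}^n}F(y,s)$ is the permanent of a matrix of order $S^{O(1)}$ whose entries are constants or variables $y_a$. Moreover, a polynomial with a formula of size $S$ is the sum of the weights of the source-to-sink paths in an acyclic graph with $O(S)$ vertices, whose edges carry constants or variables.

**(F5)** (Valiant, Skyum, Berkowitz and Rackoff, 1983.) A polynomial of degree at most $n$, where $n\ge2$, that has a circuit of size $\sigma\ge n$ has a formula of size $\sigma^{O(\log n)}$.

Fix $L$, let $p$ be a large integer, and put $n=p^L$.

**Step 1: polynomials that read binary digits.** For $s\in\{0,1\}^n$, write $[s]=\sum_{a=1}^n2^{a-1}s_a$. For $1\le j\le n$, define

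$$
P_j(y)=\sum_{s\in\{0,1\}^n}(2s_j-1)\,e^{-2[s]^2}\prod_{a=1}^ny_a^{s_a}.
$$

Substituting $y_a=\exp(2^{a+1}\xi)$ gives

$$
P_j=e^{2\xi^2}\sum_s(2s_j-1)\,e^{-2([s]-\xi)^2}.
$$

At $\xi=[s]$, the term indexed by $s$ has modulus one. The other terms have total modulus at most $2\sum_{k\ge1}e^{-2k^2}<1$. Hence

$$
\mathrm{sign}\,P_j=2s_j-1\quad\text{at }\xi=[s].\tag{2}
$$

On Boolean $s$, the summand defining $P_j$ equals

$$
(2s_j-1)\prod_{a,b}\Big(1+\big(e^{-2^{a+b-1}}-1\big)s_as_b\Big)\prod_a\big(1+(y_a-1)s_a\big),
$$

which is a formula of size $O(n^2)$. By (F4), each $P_j$ is obtained by substitution from the permanent of order $n^{C_3}$, for an absolute integer $C_3\ge1$. Let $\sigma\ge n$ be the least circuit size of that permanent.

**Step 2: a matrix power.** Each $P_j$ has degree at most $n$ and a circuit of size at most $\sigma$. By (F5) and (F4), it is an entry of $(I-A_0-A_1(y))^{-1}$. Here $A_0$ is constant, $A_1$ is linear in $y$, and both are strictly upper triangular of order $\sigma^{O(\log n)}$.

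Put $H=(I-A_0)^{-1}A_1(y)$. The inverse above equals $\sum_{k\ge0}H^k(I-A_0)^{-1}$. Its $k$-th term is homogeneous of degree $k$, so only the terms $k\le n$ contribute to $P_j$. Furthermore,

$$
\sum_{k=0}^nH^k=\begin{pmatrix}I&I\end{pmatrix}Y^n\begin{pmatrix}I\\0\end{pmatrix},\qquad Y=\begin{pmatrix}H&0\\I&I\end{pmatrix}.
$$

Thus $P_j$ is a linear combination of entries of $Y^n$, where $Y$ has affine entries and order at most $m=\sigma^{O(\log n)}$.

**Step 3: nested softmax averages.** We regard all functions of $\xi$ as vectors indexed by the finite set $\{0,\dots,2^n-1\}$, and take closures in that space. Set

$$
K=\max\{(n+1)^p,\ 2^pm^{p+1}\}.
$$

Let $\mathcal N_0=\{\xi\mapsto\lambda\xi:\lambda\in\mathbb R\}$, and define

$$
\mathcal N_\ell=\left\{\frac{\sum_{k=1}^Kc_ke^{g_k}}{\sum_{k=1}^Ke^{g_k}}\ :\ c_k\in\mathbb R,\ g_k\in\mathcal N_{\ell-1}\right\}.\tag{3}
$$

After the substitution of Step 1, every monomial of degree at most $p$ in $y$ is an exponential $e^{\lambda\xi}$. List these exponents as $\lambda_1,\dots,\lambda_K$, with repetitions if needed, and put $Z=\sum_ke^{\lambda_k\xi}>0$. Let $\mathcal V_\ell$ be the linear span of the entries of $Y^{p^\ell}/Z^{p^{\ell-1}}$.

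We claim that $\mathcal V_\ell\subset\overline{\mathcal N_\ell}$ for $1\le\ell\le L$. For $\ell=1$, take $g_k=\lambda_k\xi$ in (3).

For the induction step, an element $z$ of $\mathcal V_{\ell+1}$ is a linear combination of at most $m^{p+1}$ products $z_1\cdots z_p$ with $z_a\in\mathcal V_\ell$. Each product satisfies

$$
z_1\cdots z_p=\lim_{h\to0}h^{-p}\prod_{a=1}^p(e^{hz_a}-1)=\lim_{h\to0}h^{-p}\sum_{S\subset\{1,\dots,p\}}(-1)^{p-|S|}\exp\Big(h\sum_{a\in S}z_a\Big).
$$

After padding with zero terms, we obtain $z=\lim_{h\to0}h^{-p}\sum_{k=1}^Kb_ke^{hz'_k}$, with real $b_k$ and $z'_k\in\mathcal V_\ell$. Use $g_k=hz'_k$ and $c_k=Kh^{-p}b_k$ in the ratio (3). By the induction hypothesis and continuity, this ratio lies in $\overline{\mathcal N_{\ell+1}}$ for each $h\neq0$. Its denominator tends to $K$, so the ratio tends to $z$. This proves the claim.

Since $n=p^L$, the function $P_j/Z^{p^{L-1}}$ belongs to $\mathcal V_L$. The signs in (2) are strict. Hence, for each $j$, some function in $\mathcal N_L$ has these signs at all $2^n$ values of $\xi$.

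**Step 4: simulation by attention.** A function in $\mathcal N_L$ is described by a complete $K$-ary tree with leaves at level $0$ and root at level $L$. Leaves carry exponents $\lambda$, nodes other than the root carry coefficients $c$, and each internal node applies (3) to its children.

Create one token per leaf, from left to right. For a token $i$ and a level $1\le\ell\le L$, define:

- $\iota_\ell(i)$, an integer identifying its ancestor at level $\ell$;
- $c_\ell(i)$, the coefficient of its ancestor at level $\ell-1$;
- $\pi_\ell(i)$, equal to $0$ if $i$ is the last leaf under its ancestor at level $\ell-1$, and to $1$ otherwise.

The token stores $1$ and its exponent $\lambda(i)$. For each level it also stores $\Lambda\iota_\ell(i)$, $\Lambda^2(\iota_\ell(i)^2+\pi_\ell(i))$, $c_\ell(i)$, and a register $z_\ell(i)$ that is initially zero. This makes $4L+2$ coordinates.

Write $z_0(i)=\xi\lambda(i)$. In layer $\ell$, token $i$ has query $(\Lambda\iota_\ell(i),\,1)$, and token $i'$ has key

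$$
\Big(2\Lambda\iota_\ell(i'),\ \ z_{\ell-1}(i')-\Lambda^2\big(\iota_\ell(i')^2+\pi_\ell(i')\big)\Big).
$$

The head writes the attended average of $c_\ell$ in $z_\ell$, and the network outputs $z_L$ at the last token. All weights are fixed numbers except $\xi$, which is one entry of the first key matrix. The tree and $\Lambda$ appear only in the input.

Up to a term independent of $i'$, the logit is

$$
z_{\ell-1}(i')-\Lambda^2\Big(\big(\iota_\ell(i)-\iota_\ell(i')\big)^2+\pi_\ell(i')\Big).
$$

The registers are averages of coefficients, so they stay bounded as $\Lambda\to\infty$. Let $i$ be the last leaf under a node of level $\ell$. The tokens with no penalty are exactly the last leaves under the $K$ children of that node. All of them are visible from $i$, even under a causal mask. By induction on $\ell$, the register $z_\ell(i)$ converges to the function of that node. In particular, the output converges to the function of the root.

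For large $\Lambda$, the $n$ trees of Step 3 therefore give $n$ inputs on which the output has the signs (2). These inputs are shattered, and

$$
\mathrm{VC}_L(K^L)\ge p^L,\qquad\log(K^L)=O_L(p\log p\cdot\log\sigma).
$$

**Step 5: the circuit lower bound.** Under the hypothesis of the proposition, $p^L\le\big(O_L(p\log p\cdot\log\sigma)\big)^{L-\epsilon}$. For large $p$, this gives

$$
\log\sigma\ge\Omega_L\big(p^{\epsilon/(L-\epsilon)}/\log p\big)\ge p^{\epsilon/L}.
$$

Here $\sigma$ is the circuit size of the permanent of order $p^{LC_3}$. This size is nondecreasing in the order. For a given large $N$, choosing the largest $p$ with $p^{LC_3}\le N$ yields the lower bound $\exp(N^{c'})$, with $c'>0$ depending only on $L$ and $\epsilon$. ∎
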